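# Which Diamonds Can Be Cut?

Claude

*Autonomous unpublished manuscript*

### Tails of Distributions and Decidability in Temporal DLs

**Abstract.** TLD-Lite is a temporal description logic whose data may prescribe the distribution of the time at which an assertion first holds. We study satisfiability when arbitrarily many such assertions share a distribution $\delta$. If $\delta$ is given effectively and $\delta(n+1)/\delta(n)$ tends to zero at a known rate, one algorithm recognises all unsatisfiable knowledge bases, and all those that stay satisfiable under small changes to finitely many probabilities. For Poisson distributions, with the rate given by an oracle, it decides satisfiability for every rate outside a set of Hausdorff dimension zero. For certain discrete Weibull and Gompertz distributions, satisfiability is decidable without exception. In contrast, no such algorithm exists for any $\delta$ bounded below by an exponential, including every geometric distribution. Satisfiability is also undecidable when any two distinct Poisson rates are used together.

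## 1 Introduction

Temporal description logics describe how a domain evolves [1,10], and probabilistic ones describe what is uncertain about it [4]. Kovtunova and Peñaloza connected the two through the *distribution eventuality* $\blacklozenge_\delta$, which states that the waiting time for an event has distribution $\delta$ [8,9]. Their logic TLD-Lite allows this constructor, with any distribution of full support, in the data of a temporal DL-Lite knowledge base (KB).

For example, a maintenance database may assign the same lifetime distribution to every component of a plant, while an ontology restricts how the failures can be related. Such data contain many eventualities, and the lifetimes of ageing components are not geometric. One therefore wants to know which distributions allow reasoning with arbitrarily many eventualities.

The known procedures concern one or two of them. A coNExpTime bound for one eventuality in the propositional case appears in [8]. In [9], an ExpSpace bound is stated for geometric distributions with a common parameter $p\ge\frac12$. The proof is given for two eventualities. It is said to extend to any number of them, and to every distribution with $\delta(n)>\sum_{k>n}\delta(k)$.

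This paper shows that, for an unbounded number of eventualities, the relevant condition is instead $\delta(n+1)/\delta(n)\to0$. Call a KB *robustly satisfiable* if it stays satisfiable under small changes to finitely many values of the common distribution.

- If $\delta$ is given effectively and the ratio tends to zero at a known rate, one algorithm recognises both the robustly satisfiable and the unsatisfiable KBs (Theorem 12). For the former, tight bounds on the probability of a concept assertion are computable (Corollary 13).
- For Poisson distributions and similar families, the remaining case occurs only for a set of parameters of Hausdorff dimension zero. Outside this set, satisfiability is decidable with an oracle for the parameter. It is decidable without an oracle for a dense set of computable parameters (Theorem 16).
- For an explicit class that includes certain Weibull and Gompertz distributions, satisfiability is decidable outright (Theorem 17).
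- If $\delta$ is bounded below by an exponential, no algorithm separates the robustly satisfiable KBs from the unsatisfiable ones (Theorem 20). Hence the bound of [9] does not extend to arbitrarily many eventualities, for any $p$.
- Any two distinct Poisson rates together make satisfiability undecidable (Theorem 21).

Our main tool is a periodicity theorem for time-invariant linear programs with a rapidly decreasing solution (Lemma 8). It is a many-dimensional counterpart of the chained matrix entries of [9]. These programs resemble linear constraint loops, whose termination over the reals from *all* initial states was recently shown decidable [6]. That result does not apply here, since we have an initial condition and a right-hand side that changes with time.

For undecidability, we place counter values on a parabola, as Monniaux does [12]. We time the computation by three quantities with different growth rates and a square identity, as in the clock of Karimov, Ouaknine and Worrell [7]. Their argument needs integer variables; ours replaces integrality by damping. The encoding of linear equations by marginals is in the spirit of De Loera and Onn [3].

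## 2 Preliminaries

We fix our terminology for distributions, recall the logic, and state one fact about linear inequalities.

### 2.1 Distributions and Their Tails

All distributions $\delta$ on $\mathbb N=\{0,1,\dots\}$ attached to eventualities are *complete*, that is, everywhere positive. The *tail* of $\delta$ is $T(n)=\sum_{k\ge n}\delta(k)$. We call $\delta$

- *thin* if $\delta(n+1)/\delta(n)\to0$;
- *thick* if there is $\eta>0$ with $\delta(n)\ge\eta^{n+1}$ for all $n$.

Whenever the ratio converges, exactly one of these holds. Geometric, negative binomial and power-law distributions are thick.

If $\delta(n+1)\le\varepsilon\delta(n)$ from some index on, then $T(n+1)\le\varepsilon T(n)$ from the same index on. In particular, a thin distribution satisfies $C^nT(n)\to0$ for every $C$. A *presentation* of a thin distribution is an oracle that approximates its values to any precision and returns such an index for each rational $\varepsilon>0$.

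A *thin family* is given by a computable sequence of positive rationals $a_n$ such that $a_{n+1}/a_n\to0$ at a computable rate. Its members are
$$\delta_\lambda(n)=a_n\lambda^n/F(\lambda),\qquad F(\lambda)=\sum_k a_k\lambda^k,\qquad\lambda>0 .$$
The Poisson distributions arise from $a_n=1/n!$. An oracle for $\lambda$, that is, a nested sequence of open rational intervals shrinking to $\lambda$, yields a presentation of $\delta_\lambda$.

A thin distribution with a computable presentation is *lacunary* if $T$ is a computable sequence of rationals and
$$\bigl(q_NT(N+1)\bigr)^{1/N}\to0,$$
where $q_N$ is the least common denominator of $T(0),\dots,T(N)$. Examples are the discrete Weibull distributions $T(n)=b^{-n^\beta}$ with integers $b\ge2$, $\beta\ge3$, and the discrete Gompertz distributions $T(n)=b^{1-\beta^n}$ with integers $b,\beta\ge2$.

### 2.2 The Logic TLD-Lite

We use the definitions of [9]. *Roles* are flexible or rigid role names and their inverses. *Basic concepts* are $\bot$, concept names, and $\exists R$ for roles $R$. *Concepts* are built from them by Boolean connectives and the future operators $\bigcirc,\Diamond,\Box,\mathcal U$. An *ontology* $\mathcal O$ is a finite set of concept and role inclusions.

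A *temporal interpretation* is a sequence of DL interpretations, indexed by $\mathbb N$, that agree on the domain, the individual names and the rigid roles. Temporal operators are evaluated for each element as in LTL. Inclusions must hold at all times.

An *ABox* $\mathcal A$ is a finite set of assertions
$$\bigcirc^n\theta(\boldsymbol a),\qquad\bigcirc^n\neg\theta(\boldsymbol a),\qquad\bigcirc^n\blacklozenge_\delta\theta(\boldsymbol a),$$
where $\theta$ is a concept name or a role. Those of the last kind are *eventualities*. The *delay* of an eventuality in an interpretation is the least $k$ such that $\theta(\boldsymbol a)$ holds at time $n+k$.

A *model* of the KB $\mathcal K=(\mathcal O,\mathcal A)$ is a probability space of temporal interpretations, all satisfying $\mathcal O$ and the $\blacklozenge$-free assertions, in which every delay has its prescribed distribution. The number $d$ of eventualities is part of the input. By adding one on a fresh concept name, we may assume $d\ge1$.

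We write $\mathcal K[\delta]$ for $\mathcal K$ with all eventualities carrying $\delta$. It is *robustly satisfiable* if for every $r$ there is $\gamma>0$ such that $\mathcal K[\delta']$ is satisfiable whenever $\delta'$ results from changing $\delta(0),\dots,\delta(r-1)$ by at most $\gamma$ each and renormalising.

### 2.3 Linear Inequalities

We use *Hoffman's bound* [5] in the following form [13, Theorem 10.5]. Let $Ax\le b$ be solvable, where $b$ is real and $A$ is an integer matrix with $m$ columns and all subdeterminants at most $\Delta$ in absolute value. If $x$ violates no inequality by more than $\varepsilon$, then some solution differs from $x$ by at most $m\Delta\varepsilon$ in each coordinate.

If the rows of $A$ have bounded Euclidean norm, Hadamard's inequality shows that $m\Delta$ is at most exponential in $m$.

## 3 Deciding Satisfiability

We first translate a KB into an infinite linear program. We then show that a rapidly decreasing solution gives rise to a periodic family of finite ones, and use that family to eliminate the tail of the distribution.

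### 3.1 From Matrices to Runs

Let $\mathrm{Adm}(\mathcal K)\subseteq\mathbb N^d$ be the set of tuples of delays realised by temporal interpretations that satisfy $\mathcal O$ and the $\blacklozenge$-free assertions.

**Theorem 1 ([9]).** *A KB whose eventualities carry $\delta_1,\dots,\delta_d$ is satisfiable iff some probability distribution $M$ on $\mathrm{Adm}(\mathcal K)$ has marginals $\delta_1,\dots,\delta_d$.*

Indeed, a model gives $M$ as the joint law of the delays, and $M$ gives a model with one interpretation for each tuple.

The *code* of $\boldsymbol k\in\mathbb N^d$ is the word whose letters are the nonempty sets $\{i\mid k_i\ge n\}$, for $n=0,\dots,\max_ik_i$. A set of tuples is *regular* if a finite automaton accepts exactly its codes. The next lemma is proved in the appendix.

**Lemma 2.** *The set $\mathrm{Adm}(\mathcal K)$ is regular. Every regular subset of $\mathbb N^d$ equals $\mathrm{Adm}(\mathcal K)$ for a role-free KB with one individual. Both translations are effective.*

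*Example 3.* Fix $n$ and $d\ge2$. Admit the tuples $(m,\dots,m)$ with $m\ne n,n+1$, and the $d$ tuples obtained from $(n,\dots,n)$ by increasing one coordinate by one. Each of the latter must have weight $\delta(n+1)$. The KB is thus satisfiable iff $\delta(n)=(d-1)\delta(n+1)$. For $d=4$ and a geometric distribution, this means $p=\frac23$. By contrast, the criterion of [9] for two eventualities is the same for all $p>\frac12$.

**Definition 4.** A *system* consists of a finite set $E$, integer matrices $L,L'$ with columns indexed by $E$, an integer linear form $\ell$ on $\mathbb R^E$ called the *mass*, a number $s\in\mathbb N$, and finitely many homogeneous integer *initial equations* in vectors $f_0,\dots,f_s\in\mathbb R^E$. We require, for a given constant $d$, that
$$\ell(x)\le\|x\|_1\le d\,\ell(x)\quad\text{whenever $x\ge0$ and $Lx$ is in the range of $L'$.}\tag{1}$$
A *signed run* is a sequence $(f_n)_{n\in\mathbb N}$ satisfying the initial equations and $Lf_n=L'f_{n+1}$ for all $n$. A *run* is a nonnegative signed run. Its *profile* is $(\ell(f_n))_{n\ge s}$.

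A signed run is *finite* if it is eventually zero. Profiles form a convex cone. A tail $T$ is *stable* if, for every $r$, the sequence $T+u$ is a profile for all sufficiently small $u$ supported below $r$. Coordinates below $s$ are ignored in these statements. Only Theorem 17 needs $s>0$.

Take an automaton for $\mathrm{Adm}(\mathcal K)$ in which every state lies on an accepting path and final states have no outgoing transitions. The system $\mathcal S_{\mathcal K}$ has $s=0$, the transitions as $E$, and the following equations.

- The vector $f_0$ vanishes on transitions that do not leave an initial state.
- At every non-final state, the incoming weight in $f_n$ equals the outgoing weight in $f_{n+1}$.
- The weight in $f_n$ of the transitions whose letter contains $i$ is the same for all $i$. This common value is $\ell(f_n)$.

Condition (1) holds because letters are nonempty.

**Lemma 5.** *$\mathcal K[\delta]$ is satisfiable iff the tail $T$ of $\delta$ is a profile of $\mathcal S_{\mathcal K}$. It is robustly satisfiable iff $T$ is stable.*

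*Proof.* Given $M$, choose an accepting path for each tuple, and let $f_n(e)$ be the probability of using $e$ at step $n$. This is a run with profile $T$.

Conversely, let $f$ be such a run. Initial transitions carry the letter $\{1,\dots,d\}$, so $\|f_0\|_1=1$. Choose the first transition according to $f_0$. From a non-final state reached at step $n$, continue with probabilities proportional to $f_{n+1}$. Then $e$ is used at step $n$ with probability $f_n(e)$. Since $\|f_n\|_1\le dT(n)\to0$, the path almost surely ends. It spells the code of a tuple in $\mathrm{Adm}(\mathcal K)$, and $\Pr(k_i\ge n)=T(n)$.

Finally, changes to the first $r$ values of $\delta$ correspond linearly and bijectively to changes to the first $r$ values of $T$. Normalisation is irrelevant in a cone. ∎

From now on, $C$ denotes a constant that may grow from one occurrence to the next. It depends only on the system and, once they are fixed, on the numbers $r,B$ below.

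**Lemma 6.** *There is a computable $C$ with the following property. For every run $f$ and $N\ge s$, some run vanishing after $N$ has entries and masses within $C^{N+1}\ell(f_{N+1})$ of those of $f$ at all times up to $N$.*

*Proof.* The vectors $f_0,\dots,f_N$ satisfy all conditions for such a run except $Lf_N=0$. By (1), this equation is violated by $O(\ell(f_{N+1}))$. Apply Hoffman's bound with $|E|(N+1)$ columns. ∎

### 3.2 Periodic Chains

A chain in [9] adds weight at a new time point and compensates for it by changes to earlier entries. We use signed runs for the same purpose. For a set $\Sigma$ of pairs $(n,e)$, let $\Sigma+P=\{(n+P,e)\mid(n,e)\in\Sigma\}$.

**Definition 7.** A *chain scheme* consists of integers $k_0\ge0$ and $P\ge1$, a finite set $\Sigma\subseteq\mathbb N\times E$, a finite rational run $h$, and rational signed runs $w^k$ for $k_0<k\le k_0+P$, such that

1. $w^k$ vanishes at times $0,\dots,s$ and after $k$, and $\ell(w^k_k)=1$;
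2. all negative entries of $w^k$ lie in $\Sigma$;
3. $h$ is positive on $\Sigma$, and $w^{k_0+P}$ is positive on $\Sigma+P$.

A chain scheme is a finite object whose correctness can be checked.

**Lemma 8.** *If a system has a run $f$ with eventually positive masses and $\ell(f_{n+1})/\ell(f_n)\to0$, then it has a chain scheme.*

*Proof.* Let $S_n\subseteq E$ be the support of $f_n$. Let $\Omega$ be the set of words $\omega\in(2^E)^{\mathbb Z}$ all of whose finite factors occur infinitely often in $S_0S_1\cdots$. It is nonempty, compact and shift-invariant.

For $\omega\in\Omega$ and $a\le b$, let $\Lambda(a,b)$ be the cone of nonnegative sequences $(g_n)_{n\ge a}$ such that $Lg_n=L'g_{n+1}$, each $g_n$ is supported in $\omega_n$, and $g_n=0$ for $n>b$. We have $\Lambda(a,b)\subseteq\Lambda(a,b+1)$, and members of $\Lambda(a-1,b)$ restrict to members of $\Lambda(a,b)$.

*Step 1: some $g\in\Lambda(a,b)$ has $\ell(g_b)>0$.* The factor $\omega_a\cdots\omega_b$ has occurrences ending at arbitrarily late positions $k$. The corresponding segment of $f$ satisfies all conditions of $\Lambda(a,b)$ except $Lg_b=0$. By Hoffman's bound for this fixed cone, it is within $O(\ell(f_{k+1}))=o(\ell(f_k))$ of a member. For large $k$, that member has positive mass at $b$.

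*Step 2: joints.* For $n\le b$, put
$$V_n(b)=\bigcap_{a\le n}\operatorname{span}\{g_n\mid g\in\Lambda(a,b)\}.$$
Let $U(b)$ be the set of pairs $(n,e)$ with $n\le b$ such that, for every $a\le n$, some $g\in\Lambda(a,b)$ has $g_n(e)>0$.

Fix $n\le b$. Spans and supports can only shrink as $a$ decreases. So for all sufficiently small $a$, the vectors $g_n$ with $g\in\Lambda(a,b)$ span exactly $V_n(b)$, and from time $n$ on these $g$ vanish outside $U(b)$. Both $V_n(b)$ and $U(b)$ increase with $b$. Hence $V_n=\bigcup_bV_n(b)$ equals $V_n(b)$ for large $b$.

For $j\ge1$ and $\Sigma\subseteq\{-j,\dots,-1\}\times E$, call $n$ a *joint of type* $(j,\Sigma)$ if

- (a) $\Sigma+n\subseteq U(n+j)$; and
- (b) every $v\in V_n$ is the last term of a real sequence $(y_m)_{m\le n}$ that satisfies $Ly_m=L'y_{m+1}$ for $m<n$, and whose nonzero entries before time $n$ lie in $\Sigma+n$.

We claim that every $\omega\in\Omega$ has a joint. Choose $n\ge1$ with $V_0(n-1)=V_0$, then $b\ge n$ with $V_n(b)=V_n$, and then $a\le0$ sufficiently small for the pair $0,b$. Any $v\in V_n$ equals $g_n$ for some $g\in\operatorname{span}\Lambda(a,b)$. Since $g_0\in V_0=V_0(n-1)$, there is $g'\in\operatorname{span}\Lambda(a,n-1)$ with $g'_0=g_0$. The difference $g-g'$ is zero at time $0$, equals $v$ at time $n$, and is supported in $U(b)$ in between. Replace its terms before time $0$ by zeros. This shows that $n$ is a joint, with $j=b$ and
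$$\Sigma+n=U(b)\cap(\{0,\dots,n-1\}\times E).$$

*Step 3: two joints of the same type.* The set of words in which $0$ is a joint of a given type is Borel. Indeed, each $\Lambda(a,b)$ depends on finitely many letters, and the sets and subspaces above are obtained from these cones by countable limits. Countably many shifts of these Borel sets cover $\Omega$.

By the Krylov–Bogolyubov theorem, $\Omega$ carries a shift-invariant probability measure, so one of the sets has positive measure. By Poincaré's recurrence theorem, almost every point of that set returns to it infinitely often (see [14] for both theorems). We may therefore fix $\omega$, a type $(j,\Sigma)$ and $P>j$ such that $0$ and $P$ are joints of this type.

*Step 4: the scheme.* Choose $a\le0$ so small that $g_0\in V_0$ for all $g\in\Lambda(a,j+P)$. For $j<k\le j+P$, Step 1 gives $g^k\in\Lambda(a,k)$ with $\ell(g^k_k)=1$. By (a) at the joint $P$, we can make $g^{j+P}$ positive on $\Sigma+P$, by adding finitely many members of $\Lambda(a,j+P)$ and rescaling.

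Let $w^k$ agree with $g^k$ from time $0$ on. Before time $0$, let it be the sequence that (b) at the joint $0$ provides for $g^k_0$. Its negative entries lie in $\Sigma$. Since $P>j$, the sequence $w^{j+P}$ is still positive on $\Sigma+P$.

Take an occurrence of $\omega_{-j}\cdots\omega_0$ in $S_0S_1\cdots$ that ends at some $n_0>j+s$. Shift $\Sigma$, the $w^k$ and their indices by $n_0$, and put $k_0=n_0+j$. The $w^k$ are now signed runs, and $f$ is positive on $\Sigma$ by (a). Since $C^{N+1}\ell(f_{N+1})\to0$, Lemma 6 gives a finite run $h$ that is positive on $\Sigma$.

The conditions of Definition 7 are now finitely many rational linear equations and inequalities with a real solution. They therefore have a rational one. ∎

**Lemma 9.** *From a chain scheme one can compute $r>s$, $B\ge1$ and runs $\pi^k$, for $k\ge r$, whose masses $t^k(n)=\ell(\pi^k_n)$ satisfy*
$$t^k(n)=0\ \ (n>k),\qquad t^k(k)=1,\qquad t^k(n)\le B^{k-n}\ \ (n<k).\tag{2}$$

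*Proof.* Put $w^{k_0}=h$. For $k>k_0$, let $w^{k+P}$ be $w^k$ delayed by $P$ steps. By condition 1, these are signed runs.

For $k_0<k\le k_0+P$, a negative entry of $w^{k+iP}$ lies in $\Sigma+iP$, where the earlier member $w^{k_0+iP}$ is positive. Thus, at every entry, the first nonzero value among $w^{k_0},w^{k_0+1},\dots$ is positive. Only finitely many values occur. Hence, for a computable large $\beta\ge2$, all the sums
$$\pi^k=\sum_{i=k_0}^k\beta^{k-i}w^i$$
are nonnegative.

Choose $r$ above $s$, $k_0$ and every time at which $h$ is nonzero. The first two parts of (2) follow. If $m\ge1$ bounds all $|\ell(w^i_n)|$, then $t^k(n)\le m(2+\beta^r)\beta^{k-n}$. So we can take $B=m(2+\beta^r)\beta$. ∎

### 3.3 Thin Distributions

Fix a system and runs as in Lemma 9, and suppose that
$$T(n+1)\le T(n)/(4B)\qquad(n\ge r).\tag{3}$$
For a thin distribution, this is achieved by increasing $r$. Then $\sum_{k>n}B^{k-n}T(k)\le T(n)/3$ for $n\ge r$. Consequently, the map
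$$\alpha\mapsto\Bigl(T(n)-\sum_{k>n}\alpha_kt^k(n)\Bigr)_{n\ge r}$$
sends $\{0\le\alpha\le T\}$ into $\{\frac23T\le\alpha\le T\}$, and contracts the norm $\sup_n|\alpha_n|/T(n)$ by a factor $\frac13$. Its fixed point $\alpha$ is computable from $T$. For $N\ge r-1$, put
$$T^{[N]}=T-\sum_{k>N}\alpha_kt^k.$$
This sequence vanishes after $N$, agrees with $\sum_{k=r}^N\alpha_kt^k$ at the coordinates $r,\dots,N$, and satisfies
$$|T(n)-T^{[N]}(n)|\le2B^{N+1}T(N+1)\qquad(n\le N).\tag{4}$$

Let $\Gamma_N\subseteq\mathbb R^{\{s,\dots,N\}}$ be the cone of profiles of runs vanishing after $N$. It is a computable rational polyhedral cone. We pad vectors with zeros, so that $\Gamma_N\subseteq\Gamma_{N+1}$, and call the coordinates $s,\dots,r-1$ the *head*.

The next lemma bounds the coefficients of any inequality that keeps $T^{[N]}$ out of the interior of $\Gamma_N$. It is essential that the bound on the $n$-th coefficient does not depend on $N$.

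**Lemma 10.** *Let the tail $T$ be a profile satisfying (3), and let $N\ge r$. Suppose that $c\in\mathbb R^{\{s,\dots,N\}}$ is nonzero, nonnegative on $\Gamma_N$, and $c\cdot T^{[N]}\le0$. Then $c$ does not vanish on the head. When it is scaled so that $\sum_{s\le n<r}|c_n|=1$, we have*
$$|c_n|\le C^n\qquad\text{and}\qquad|c\cdot T|\le C^{N+1}T(N+1),$$
*where $C$ is independent of $T$, $N$ and $c$.*

*Proof.* Put $v_k=c\cdot t^k\ge0$ for $r\le k\le N$. If $c$ vanished on the head, then $\sum_k\alpha_kv_k=c\cdot T^{[N]}\le0$. All $v_k$ would be zero, and (2) would give $c=0$. So we may scale $c$ as stated.

Let $r-1\le m\le N$. Consider the runs that vanish after $m$ and have mass $T^{[m]}(n)$ for $r\le n\le m$. One such run is $\sum_{k=r}^m\alpha_k\pi^k$. A run with profile $T$, cut off after $m$, violates these conditions by at most $C^{m+1}T(m+1)$, by (4). Hoffman's bound thus gives a point of $\Gamma_m$ that differs from $T^{[m]}$ only on the head, and there by at most $C^{m+1}T(m+1)$. Since $c$ is nonnegative at that point,
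$$c\cdot T^{[m]}\ge-C^{m+1}T(m+1).\tag{5}$$

For $m<N$ we also have
$$c\cdot T^{[m]}+\sum_{k=m+1}^N\alpha_kv_k=c\cdot T^{[N]}\le0.$$
As $\alpha_{m+1}\ge\frac23T(m+1)$, this yields $v_{m+1}\le\frac32C^{m+1}$. By (2),
$$|c_k|\le v_k+\sum_{n<k}B^{k-n}|c_n|,$$
and induction gives $|c_k|\le(3\max(B,C))^k$. The second estimate follows from this bound, from (4) and (5) with $m=N$, and from $c\cdot T^{[N]}\le0$. ∎

**Lemma 11.** *Let the tail $T$ of a thin distribution be a profile satisfying (3). The following are equivalent.*

1. *$T$ is stable.*
2. *No nonzero, exponentially bounded sequence $(c_n)_{n\ge s}$ is nonnegative on every $\Gamma_N$ and satisfies $c\cdot T=0$.*
3. *For some $N\ge r$, the point $T^{[N]}$ is interior to $\Gamma_N$.*

*The implication from 3 to 1 holds without assuming that $T$ is a profile.*

*Proof.* (1⇒2) Let $c$ be exponentially bounded and nonnegative on every $\Gamma_N$, with $c\cdot T=0$. Suppose that $T+u$ is a profile, where $u$ is finitely supported. For large $N$, Lemma 6 places its truncation within $C^{N+1}T(N+1)$ of $\Gamma_N$. Letting $N\to\infty$ gives $c\cdot u=c\cdot(T+u)\ge0$. By stability, $u$ can be a small multiple, of either sign, of any unit vector. Hence $c=0$.

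(2⇒3) If 3 fails, separation gives a vector as in Lemma 10 for every $N\ge r$. After scaling, a subsequence converges coordinatewise to some $c$. This limit has head norm $1$, satisfies $|c_n|\le C^n$, and is nonnegative on every $\Gamma_N$. Dominated convergence gives $c\cdot T=0$.

(3⇒1) For small $u$ supported up to $N$, add $\sum_{k>N}\alpha_k\pi^k$ to a run with profile $T^{[N]}+u$. The sum converges by (1)–(3) and has profile $T+u$. Moreover, $T^{[N+1]}=T^{[N]}+\alpha_{N+1}t^{N+1}$ is interior to $\Gamma_N+\mathbb R_{\ge0}t^{N+1}\subseteq\Gamma_{N+1}$. So the argument applies to every larger $N$ as well. ∎

**Theorem 12.** *There is an algorithm that, given $\mathcal K$ and a presentation of a thin distribution $\delta$, rejects iff $\mathcal K[\delta]$ is unsatisfiable and accepts iff $\mathcal K[\delta]$ is robustly satisfiable. In the remaining case it does not halt.*

*Proof.* We run two searches on $\mathcal S_{\mathcal K}$ in parallel and use Lemma 5.

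The first applies to any system with $s=0$. For each $N$, consider the nonnegative $f_0,\dots,f_{N+1}$ satisfying the initial equations and $Lf_n=L'f_{n+1}$ for $n\le N$. Their mass vectors $(\ell(f_0),\dots,\ell(f_N))$ form a computable rational polyhedral cone. By (1) and compactness, $T$ is a profile iff this cone contains $(T(0),\dots,T(N))$ for every $N$. The cones are closed, so any failure is detected from approximations. In that case we reject.

The second applies to any system. It enumerates candidates until it finds a chain scheme, computes $r$ and $B$, and increases $r$ to ensure (3). It then looks for an $N$ and an approximation showing that $T^{[N]}$ is interior to $\Gamma_N$, and accepts when it finds them. By Lemmas 8 and 11, this happens iff $T$ is stable. ∎

Computing the probabilities of events is proposed in [9] as future work. The same searches do this for robustly satisfiable KBs.

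**Corollary 13.** *Given a presentation of a thin $\delta$, a robustly satisfiable $\mathcal K[\delta]$, a concept $H$ and an individual $a$, one can approximate to any precision the supremum and the infimum of the probability that $H(a)$ holds at time $0$. Both are taken over the models in which this event is measurable.*

*Proof.* By passing to $\neg H$, it suffices to treat the supremum $p^*$. Let $\mathcal K'$ extend $\mathcal K$ by $H(a)$, using a fresh concept name. Then $p^*$ is the supremum of $M(\mathrm{Adm}(\mathcal K'))$ over the distributions $M$ of Theorem 1. Build the system of the disjoint union of the automata for $\mathcal K$ and $\mathcal K'$. For rational $x\ge0$, add the initial equation that $f_0$ puts weight $x\,\ell(f_0)$ on the second automaton.

If $x>p^*$, then $T$ is not a profile. If $x<p^*$, take a run $f$ of the union with profile $T$ and initial weight $x'>x$ on the second automaton. For small $u$ with a fixed finite support, the number $\beta=x(1+u(0))/x'$ stays bounded away from $1$. By robustness, $(1-\beta)T+u$ is the profile of a run $g$ in the first automaton. Then $\beta f+g$ has profile $T+u$ and satisfies the new equation. So $T$ is stable.

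The two searches therefore compare $p^*$ with any rational $x\ne p^*$. Running them on two values of $x$ at a time, we can narrow down $p^*$ by trisection. ∎

For geometric distributions, we obtain a version of the result of [9] in which the threshold $\frac12$ is replaced by one that depends on the KB.

**Corollary 14.** *Given $\mathcal K$, one can compute a rational $\varepsilon>0$ and a single answer to the satisfiability of $\mathcal K[\delta]$ that is correct whenever $\delta(n+1)\le\varepsilon\delta(n)$ for all $n$. In particular, it is correct for all geometric distributions with $1-\varepsilon\le p<1$.*

*Proof.* Call $k$ *attainable* if some run $\pi^k$ of $\mathcal S_{\mathcal K}$ has mass $1$ at $k$ and vanishes afterwards. This is decidable by linear programming. If $k$ is not attainable, Lemma 6 gives $T(k)\le C^{k+1}T(k+1)$ for every profile. The answer is then negative for any $\varepsilon<C^{-k-1}$.

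If every $k$ is attainable, choose positive weights with $\varepsilon_k\max_n\ell(\pi^k_n)\le2^{-k}\varepsilon_{k-1}$. The run $f=\sum_k\varepsilon_k\pi^k$ has $\ell(f_n)\ge\varepsilon_n$ and $\ell(f_{n+1})\le2^{-n}\varepsilon_n$, so a chain scheme exists. Given a scheme and runs attaining each $k<r$, increase $B$ until (2) holds for all $k\ge0$. With $\varepsilon=1/(4B)$, the fixed-point construction for $r=0$ gives $T=\sum_k\alpha_kt^k$, and the answer is positive.

We search for the two kinds of witness in parallel. ∎

*Remark 15.* Thinness alone does not make exact satisfiability decidable. Let $\delta(2i+1)/\delta(2i+2)=i+1$. Let $\delta(2i)/\delta(2i+1)$ be $i+1+2^{-t}$ if the $i$-th Turing machine halts after exactly $t$ steps, and $i+1$ if it never halts. This distribution has a computable presentation, and Example 3 with $n=2i$, $d=i+2$ expresses non-halting.

### 3.4 Exact Satisfiability

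We now remove the robustness condition, first for almost all members of a thin family and then for all lacunary distributions.

**Theorem 16.** *Let $(\delta_\lambda)$ be a thin family, for instance the Poisson family. For every $\mathcal K$ and compact interval $I\subset(0,\infty)$, the set $X$ of $\lambda\in I$ for which $\mathcal K[\delta_\lambda]$ is satisfiable, but not robustly so, can be covered by $\varepsilon^{-o(1)}$ intervals of length $\varepsilon$ as $\varepsilon\to0$. Consequently:*

1. *For every $\lambda$ outside a set of Hausdorff dimension zero, the algorithm of Theorem 12, with an oracle for $\lambda$, decides satisfiability of all KBs over $\delta_\lambda$.*
2. *For fixed $\mathcal K$ and $I$, it halts for all but at most $Q^{o(1)}$ of the rationals in $I$ with denominator at most $Q$.*
3. *Satisfiability over $\delta_\lambda$ is decidable for a dense set of computable $\lambda$.*

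*Proof.* Assume $X\ne\emptyset$. Then $\mathcal S_{\mathcal K}$ has a chain scheme. Choose $r$ so that (3) holds for the tails $T_\lambda$ of all $\delta_\lambda$ with $\lambda\in I$.

The cone $\Gamma_N$ is a linear image of a cone defined by equations and $|E|(N+1)$ inequalities. It therefore has at most $2^{|E|(N+1)}$ faces. If it has full dimension, let $\mathcal F_N$ consist of one inner normal for each facet. Otherwise, let $\mathcal F_N=\{c,-c\}$ for some nonzero $c$ vanishing on it. In both cases, every non-interior point $x$ has $c\cdot x\le0$ for some $c\in\mathcal F_N$. Scale the members with nonzero head to head norm $1$.

Let $\mathcal C$ be the compact set of sequences with $|c_n|\le C^n$ and $\sum_{n<r}|c_n|=1$, where $C$ is the constant of Lemma 10. For $c\in\mathcal C$, put
$$G_c(z)=\sum_k(c_0+\dots+c_k)\,a_kz^k .$$
This is a nonzero entire function, and $G_c(\lambda)=F(\lambda)\,(c\cdot T_\lambda)$. By Lemmas 10 and 11, for every $\lambda\in X$ and $N\ge r$ there is $c\in\mathcal F_N\cap\mathcal C$ with
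$$|G_c(\lambda)|\le\varepsilon_N:=C^{N+1}\sum_{k>N}a_k(\max I)^k .\tag{6}$$
Note that $\varepsilon_N^{1/N}\to0$.

We cover the solutions of (6) by a standard sublevel-set argument. Each derivative $G_c^{(i)}(z)$ is continuous on $\mathcal C\times I$, and at every point some derivative is nonzero. By compactness, there are $m\ge1$ and $\kappa>0$ with $\max_{i\le m}|G_c^{(i)}(z)|\ge2\kappa$ throughout. The derivatives of order at most $m+1$ are uniformly bounded. So $I$ can be cut into a fixed number of intervals such that, for each $c$ and each piece, some $i\le m$ has $|G_c^{(i)}|\ge\kappa$ on the whole piece.

Let $N$ be large and put $\Delta_N=\varepsilon_N^{1/(2m)}$. If $i=0$, the piece contains no solution of (6). If $i\ge1$ and it contained $i+1$ solutions at mutual distance at least $\Delta_N$, the mean value theorem for divided differences would give
$$\kappa/i!\le(i+1)\,\varepsilon_N\Delta_N^{-i}\le(m+1)\,\varepsilon_N^{1/2},$$
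which is false. Hence the solutions in the piece are covered by $m$ intervals of length $2\Delta_N$.

It follows that $X$ is covered by $O(2^{|E|N})$ intervals of length $2\Delta_N$. Since $\Delta_N^{1/N}\to0$, we reach length $\varepsilon$ with $N=o(\log(1/\varepsilon))$. This proves the covering bound.

Claim 1 follows by taking a countable union over KBs and intervals. Claim 2 follows because the rationals in question are at least $Q^{-2}$ apart.

For claim 3 we use the effective Baire category argument. Enumerate the KBs as $\mathcal K_1,\mathcal K_2,\dots$ A halting computation reads finitely many intervals from its oracle, so its answer is correct throughout the last of them. By claim 1, a search over finite nested sequences finds such a computation inside any given interval. Starting anywhere, we can thus compute nested closed rational intervals $I_j$, of positive length at most $2^{-j}$, together with an answer for $\mathcal K_j$ that is correct on $I_j$. Their common point is as required. ∎

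**Theorem 17.** *For every lacunary $\delta$, satisfiability of KBs over $\delta$ with any number of eventualities is decidable.*

*Proof.* Let $\mathcal S_s$ be $\mathcal S_{\mathcal K}$ with parameter $s$ and the further initial equations $\ell(f_n)=T(n)\ell(f_0)$ for $n\le s$, with denominators cleared. Then $T$ is a profile of $\mathcal S_s$ iff it is a profile of $\mathcal S_{\mathcal K}$. Run the first search of Theorem 12 on $\mathcal S_{\mathcal K}$ and the second on all $\mathcal S_s$, in parallel. It remains to show that, if $T$ is a profile, it is stable in some $\mathcal S_s$.

We use a Liouville-type gap. Let $\tau_N$ be $T$ cut off after $N$. By Farkas' lemma, Cramer's rule and Hadamard's inequality, the cone $\Gamma_N$ of $\mathcal S_{\mathcal K}$ is defined by inequalities $c\cdot x\ge0$ with integer coefficients of absolute value at most $C^{N+1}$. For each of them, Lemma 6 gives
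$$c\cdot\tau_N\ge-C^{N+1}T(N+1)>-1/q_N$$
once $N$ is large. Since $q_N(c\cdot\tau_N)$ is an integer, $\tau_N\in\Gamma_N$.

For large $N$ we also have $2\tau_{N+1}-\tau_N\in\Gamma_{N+1}$. Indeed, let $c$ be a defining inequality of $\Gamma_{N+1}$. It is nonnegative on $\tau_N$ and $\tau_{N+1}$. If $c\cdot\tau_N=0$, the claim is immediate. Otherwise,
$$c\cdot(2\tau_{N+1}-\tau_N)\ge1/q_N-2C^{N+2}T(N+1)>0.$$

Choose $s$ such that both memberships hold for all $N\ge s$. The corresponding finite runs are also runs of $\mathcal S_s$. Suppose $T$ is not stable in $\mathcal S_s$. Then Lemmas 8 and 11 give a nonzero, exponentially bounded $(c_n)_{n\ge s}$ that is nonnegative on the profiles of these runs and has $c\cdot T=0$.

The numbers $b_N=c\cdot\tau_N$ satisfy $b_N\ge0$ and $b_{N+1}\ge b_N/2$ for $N\ge s$. On the other hand,
$$b_N=-\sum_{n>N}c_nT(n)=o(2^{-N}).$$
So $b_N=0$ for all $N\ge s$. This forces $c=0$, a contradiction. ∎

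## 4 Limits of Decidability

We now show that both thinness and the use of a common distribution matter. The two proofs share a simulation of counter machines by linear constraints over the nonnegative reals.

### 4.1 Counters as Linear Constraints

A *rotating machine* has a finite set $Q$ of states, an initial state $q_0$, a halting state $q_h$, and maps $\mathrm{tick},\mathrm{turn}:Q\to Q$ and $a,b:Q\to\{0,1\}$. It starts in $(q_0,0,0,0)$ and moves from $(q,x,y,z)$ to
$$(\mathrm{tick}(q),\,x-1,\,y,\,z+a(q))\ \text{ if }x>0,\qquad(\mathrm{turn}(q),\,y,\,z+b(q),\,0)\ \text{ if }x=0.$$
Its computation is infinite, and we say that it *halts* if it visits $q_h$. A *phase* is a maximal, possibly empty, sequence of ticks together with the following turn. Phases are numbered from $0$.

A phase starting with counters $(x,y,0)$ takes $x+1$ steps and produces $(y,x',0)$. The control can record whether a tick occurred, which tests $x$ for zero. It can arrange $x'=x$ by adding one at every tick, $x'=x-1$ by omitting the first addition, and $x'=x+1$ by also adding one at the turn. Two phases thus simulate an instruction of a two-counter machine.

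Halting is therefore undecidable [11] for machines with $|x'-x|\le1$ in every phase, and we consider only these. A phase with value $x$ is preceded by phases with each of the values $0,\dots,x-1$. Hence
$$\text{the phase containing step $n$ ends by step } n+\sqrt{2n}.\tag{7}$$

Write $|(m,u,v)|=m$ and $\varphi(m,u,v)=m-2u+v$. Let $\mathcal P$ be the cone of triples with $0\le u\le m$, $0\le v\le m$ and $\varphi\ge0$. We represent $x\in\mathbb N$ by
$$\langle x\rangle=(1,2^{-x},4^{-x})\in\mathcal P.$$
The matrix $D=\mathrm{diag}(1,2,4)$ maps $\langle x+1\rangle$ to $\langle x\rangle$.

Fix a rational $\rho\in(0,1]$. At each step we have triples $X,Y,Z_q$ and numbers $w_q\ge0$, for $q\in Q$. Each triple is the sum of a *tick part* and a *turn part*, both in $\mathcal P$; we write $X=X^0+X^1$, and likewise for the others. We require
$$X^1=|X^1|\langle0\rangle,\qquad DX^0\in\mathcal P,\qquad Z_{q_h}=0,\qquad w_q=|Z_q^1|/4,\tag{8}$$
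$$|Y^o|\le|X^o|/4,\qquad|Z_q^o|\le|X^o|\qquad(o=0,1).\tag{9}$$
The triples of the next step are
$$X'=\rho(DX^0+Y^1),\qquad Y'=\rho\Bigl(Y^0+\sum_qD^{-b(q)}Z_q^1\Bigr),$$
$$Z'_p=\rho\Bigl(\sum_{\mathrm{tick}(q)=p}D^{-a(q)}Z_q^0+\sum_{\mathrm{turn}(q)=p}w_q\langle0\rangle\Bigr).$$
At step $0$, the triples $X,Y,Z_{q_0}$ are multiples of $\langle0\rangle$, the other $Z_q$ vanish, $|Y|=|X|/4$, and $|Z_{q_0}|=|Y|/4$. The *lossy* version has $\le$ in place of $=$ in these last two equations and in the equation for $w_q$.

**Lemma 18.** *The solutions correspond to the sequences $\mu_j\ge0$ such that $\mu_{j+1}=\mu_j/4$ (in the lossy version, $\mu_{j+1}\le\mu_j/4$), and $\mu_{j+2}=0$ whenever a step of phase $j$ starts in $q_h$. If step $n$ belongs to phase $j$ and starts in $(q,x,y,z)$, then*
$$X=\rho^n\mu_j\langle x\rangle,\qquad Y=\rho^n\mu_{j+1}\langle y\rangle,\qquad Z_q=\rho^n\mu_{j+2}\langle z\rangle,$$
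*and the other $Z_p$ vanish. All turn parts vanish if $x>0$, and all tick parts vanish if $x=0$.*

*Proof.* After rescaling, we may assume $\rho=1$. The stated values satisfy the constraints, with $w_q=\mu_{j+3}$ at the turn and all other $w_p$ zero.

Conversely, suppose a solution has the stated triples at the beginning of a phase. Count steps from there, so that $X_0=\mu_j\langle x\rangle$, and put $e_i=|X_i^1|$. From $X_{i+1}=DX_i-e_iD\langle0\rangle+Y_i^1$ we obtain
$$X_x=\mu_j\langle0\rangle+\sum_{i<x}D^{x-1-i}\bigl(Y_i^1-e_iD\langle0\rangle\bigr).$$
For $h\ge0$ we have $\varphi(D^{h+1}\langle0\rangle)=(2^{h+1}-1)^2\ge4^h$. By (9),
$$\varphi(D^hY_i^1)\le(1+4^h)|Y_i^1|\le4^he_i/2.$$
Since $\varphi(\langle0\rangle)=0$, it follows that
$$0\le\varphi(X_x)\le-\tfrac12\sum_{i<x}4^{x-1-i}e_i .$$
Thus $e_i=0$ for $i<x$, and by (9) all turn parts vanish during the first $x$ steps.

Now $X_x=\mu_j\langle0\rangle$, so $X_x^0=m\langle0\rangle$ for some $m\ge0$. The condition $DX_x^0\in\mathcal P$ gives $2m\le m$. Hence all tick parts vanish at this step. The next phase starts in the stated form, with $\mu_{j+3}=w_q$. The condition on $q_h$ follows from (8). ∎

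### 4.2 Linear Constraints as Marginals

Add slack variables, a variable $m$ for $|X|$, and primed duplicates of the variables of the next step. After clearing denominators, the constraints concern nonnegative vectors $\xi_n$ and are of two kinds:

- equations between two linear forms in $\xi_n$ with coefficients in $\mathbb N$, the same for all $n\ge1$;
- links $\xi_n(v')=\xi_{n+1}(v)$.

Fix $J\ge1$. We place variables at positions $0,1,2,\dots$ as follows.

- Position $0$ holds $J$ variables, each required to equal $\xi_0(m)$.
- Position $2n+1$ holds the variables of $\xi_n$.
- Position $2n+2$ holds as many copies of each variable of $\xi_n$ as the largest coefficient. Each copy is required to equal its original.
- For each equation of step $n$, position $2n+3$ holds one more variable. Both sides of the equation, written as sums of distinct copies, are required to equal it.

A link is expressed by equating one copy of $\xi_n(v')$ with $\xi_{n+1}(v)$. Every equation now crosses a *cut* $(p,p+1)$: it equates a sum of distinct variables at $p$ with a sum of distinct variables at $p+1$.

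The *load* of a position is the sum of its variables. In the solutions of Lemma 18, $\xi_n(m)$ is nonincreasing and bounds every variable of step $n$ up to a constant factor. So there is a computable integer $\kappa\ge1$, independent of $J$, such that
$$\text{the loads at $2n+1$ and $2n+2$ are at most }\kappa\,\xi_{\max(n-1,0)}(m).\tag{10}$$

Label the equations by numbers in $\{2,\dots,d\}$, for a sufficiently large $d$. Use distinct labels at the same or adjacent cuts, and make the labelling eventually periodic with period two. A variable $u$ at position $p$ gets the tuple $\boldsymbol k_u$ whose $i$-th coordinate is

- $p+1$, if $u$ occurs in equation $i$ of the cut $(p,p+1)$;
- $p-1$, if $u$ occurs in equation $i$ of the cut $(p-1,p)$;
- $p$, otherwise, and in particular for $i=1$.

Let $\mathcal R$ consist of these tuples and of all $(p,\dots,p)$ with $p\ge1$. It is a finite union of singletons and sets $\{\boldsymbol k+(2n,\dots,2n)\mid n\in\mathbb N\}$, so it is effectively regular.

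**Lemma 19.** *Some distribution on $\mathcal R$ has all marginals equal to $\delta$ iff the constraints have a solution with load exactly $\delta(0)$ at position $0$, and at most $\delta(p)$ at each $p\ge1$. If $(0,\dots,0)$ is added to $\mathcal R$, the load at $0$ need only be at most $\delta(0)$.*

*Proof.* Identify the value of $u$ with the weight of $\boldsymbol k_u$. When tuples coincide, their values are added, or their weight is split arbitrarily. The first marginal can be completed to $\delta$ by diagonal tuples exactly under the stated conditions on loads.

For $i\ge2$, we have
$$\Pr(k_i>p)-\Pr(k_1>p)=\Pr(k_1=p,\ k_i=p+1)-\Pr(k_1=p+1,\ k_i=p).$$
This is the difference of the two sides of equation $i$ at the cut $(p,p+1)$, or zero if there is no such equation. So all marginals agree iff all equations hold. ∎

**Theorem 20.** *For every thick $\delta$, no algorithm accepts all robustly satisfiable KBs over $\delta$ and rejects all unsatisfiable ones. This holds already for role-free KBs with one individual and an unbounded number of eventualities. In particular, satisfiability over $\delta$ is undecidable.*

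*Proof.* Fix a rational $\eta\in(0,\frac12]$ with $\delta(p)\ge(2\eta)^{p+1}$ for all $p$. Given a machine, use the non-lossy constraints with $\rho=\eta^2$, and choose $J\ge\kappa\eta^{-5}$. Let $\mathcal K$ be the KB that Lemma 2 provides for $\mathcal R$.

The load at position $0$ forces $\mu_0=\delta(0)/J>0$. If the machine halts, $\mathcal K[\delta]$ is therefore unsatisfiable by Lemma 18.

Suppose it does not halt. Let $\delta'$ be any distribution with $\delta'(p)\ge\eta^{p+1}$ for all $p$, and take the solution with $\mu_0=\delta'(0)/J$. By (10), the loads at $2n+1$ and $2n+2$ are at most $\kappa\eta^{2n-2}/J\le\eta^{2n+3}$. So $\mathcal K[\delta']$ is satisfiable. This covers all sufficiently small changes to finitely many values of $\delta$, and hence $\mathcal K[\delta]$ is robustly satisfiable. ∎

Corollary 13 also fails for every thick $\delta$. After $(0,\dots,0)$ is added to $\mathcal R$, the KB is robustly satisfiable for every machine. Consider the event that the first delay is zero and some other delay is not, which is expressed by a concept. Its largest probability is $0$ if the machine halts and $\delta(0)$ otherwise.

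**Theorem 21.** *Let $\lambda>\lambda'>0$, and let $\delta,\delta'$ be the Poisson distributions with these rates. Satisfiability is undecidable for KBs with arbitrarily many eventualities carrying $\delta$ and one carrying $\delta'$.*

*Proof.* Use the lossy constraints with $\rho=1$ and $J=1$, and add $(0,\dots,0)$ to $\mathcal R$. Append a coordinate with prescribed distribution $\delta'$. For a number $n_0\ge1$ chosen below, admit

- $(\boldsymbol k,i)$ for all $\boldsymbol k\in\mathcal R$ and $i<2n_0$;
- $(\boldsymbol k_u,2n)$ and $(\boldsymbol k_u,2n+1)$ for $n\ge n_0$, where $u$ is the variable $\xi_n(m)$.

This relation is regular. Its KB is satisfiable iff some solution has load at most $\delta(p)$ at every $p$, and
$$\xi_n(m)\ge\delta'(2n)+\delta'(2n+1)\qquad(n\ge n_0).\tag{11}$$
Indeed, once the demands in (11) are met, the remaining weight can be coupled independently with the values below $2n_0$.

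If the machine halts, Lemma 18 shows that $\xi_n(m)$ is eventually zero. Then (11) fails.

Suppose it does not halt. Let $n_j$ be the last step of phase $j$, and put
$$g(p)=\kappa^{-1}e^{-\lambda}\prod_{i=1}^p\min\bigl(\tfrac14,\tfrac\lambda i\bigr),\qquad\mu_j=g(2n_j+4).$$
Then $\mu_{j+1}\le\mu_j/4$, so these numbers define a solution, with $\xi_n(m)\le g(2n+4)$. Since $g$ is decreasing and $\kappa g(p)\le\delta(p)$, all loads are within their bounds by (10).

We also have $g(p)\ge c\,\kappa^{-1}\delta(p)$ for some $c>0$ depending only on $\lambda$. By (7),
$$\xi_n(m)\ge\kappa^{-1}e^{-O(\sqrt n\log n)}\,\delta(2n),$$
whereas
$$\delta'(2n)+\delta'(2n+1)=O\bigl((\lambda'/\lambda)^{2n}\bigr)\,\delta(2n).$$
The implied constants depend only on the two rates. So (11) holds with $n_0=a(1+\lceil\log_2\kappa\rceil)$ for a fixed integer $a$, and the reduction is effective. ∎

## 5 Conclusions

We have determined when robust reasoning in TLD-Lite is possible with arbitrarily many eventualities, among distributions whose ratio $\delta(n+1)/\delta(n)$ converges. If the limit is positive, robust satisfiability cannot be separated from unsatisfiability. If it is zero and a presentation is given, the two can be separated, and probability bounds can be computed for robustly satisfiable KBs. Exact satisfiability is decidable for lacunary distributions and, relative to the parameter, for almost every member of a thin family.

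Some questions remain open. Theorem 16 does not settle exact satisfiability for a prescribed rational Poisson rate such as $\lambda=1$. The recurrence argument in Lemma 8 gives no bound on the size of a chain scheme, so we obtain no complexity bound. Finally, our reductions use a number of eventualities that grows with the machine, and we have not determined the least number needed for a given thick distribution.

## References

1. Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.: A cookbook for temporal conceptual data modelling with description logics. ACM Trans. Comput. Log. 15(3) (2014)
2. Büchi, J.R.: On a decision method in restricted second order arithmetic. In: Logic, Methodology and Philosophy of Science, pp. 1–11. Stanford University Press (1962)
3. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17(3), 806–821 (2006)
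4. Gutiérrez-Basulto, V., Jung, J.C., Lutz, C., Schröder, L.: Probabilistic description logics for subjective uncertainty. J. Artif. Intell. Res. 58, 1–66 (2017)
5. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952)
6. Karimov, T., Ouaknine, J., Worrell, J.: Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770
7. Karimov, T., Ouaknine, J., Worrell, J.: Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275
8. Kovtunova, A., Peñaloza, R.: Cutting diamonds: A temporal logic with probabilistic distributions. In: Proc. KR 2018, pp. 561–570 (2018)
9. Kovtunova, A., Peñaloza, R.: Cutting diamonds: Temporal DLs with probabilistic distributions over data. In: Proc. DL 2018 (2018)
10. Lutz, C., Wolter, F., Zakharyaschev, M.: Temporal description logics: A survey. In: Proc. TIME 2008, pp. 3–14 (2008)
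11. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
12. Monniaux, D.: The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146
13. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
14. Walters, P.: An Introduction to Ergodic Theory. Springer (1982)

## A Translations between KBs and Automata

We prove Lemma 2. The first direction adapts the reduction to LTL of [1,9]. Because time has a first point, we also keep track of the times at which a role can have a witness. We use Büchi's theorem that monadic second-order formulas over $(\mathbb N,<)$ translate effectively into automata on infinite words [2].

**From KBs to automata.** Let $\sqsubseteq^*$ be the closure of the role inclusions under inverses, reflexivity and transitivity. A *trace* is an infinite sequence of sets of basic concepts in the signature of $\mathcal K$, omitting $\bot$, such that

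- all concept inclusions, read as LTL formulas, hold at all times;
- $\exists R$ implies $\exists R'$ whenever $R\sqsubseteq^*R'$;
- if $R$ is a rigid role name or its inverse, then $\exists R$ holds always or never.

Given sets $W_R\subseteq\mathbb N$, a trace *respects* $W$ if it contains $\exists R$ only at times in $W_R$. Start with $W_R=\mathbb N$ for all roles. Repeatedly replace each $W_R$ by the set of times at which some trace respecting $W$ contains $\exists R^-$.

Suffixes of traces are traces, so by induction all these sets are initial segments of $\mathbb N$, possibly equal to $\mathbb N$. They are computable by Büchi's theorem, and they decrease. The process therefore reaches a fixed point $W$.

We claim that $\mathcal O$ and a $\blacklozenge$-free ABox have a model iff we can assign a trace respecting $W$ to each individual, and a set of times to each atom $R(a,b)$, such that

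- the ABox assertions hold;
- $R(a,b)$ and $R^-(b,a)$ agree, and the atoms obey role inclusions and rigidity;
- whenever $R(a,b)$ holds, the trace of $a$ contains $\exists R$.

In a model, the traces of all elements respect every stage of the iteration, by induction. This gives the assignment.

Conversely, start with the named individuals. For every element $x$, time $n$ and concept $\exists R$ in its trace at $n$, add a fresh element $y$ whose trace respects $W$ and contains $\exists R^-$ at $n$. Such a trace exists since $n\in W_R$. Put $(x,y)$ in $R$ at time $n$, close under role inclusions and rigidity, and repeat. The conditions on traces ensure that each $\exists R$ holds exactly where the traces prescribe. The result is a model.

A tuple $\boldsymbol k$ belongs to $\mathrm{Adm}(\mathcal K)$ iff such an assignment exists after each eventuality $\bigcirc^{n_i}\blacklozenge_{\delta_i}\theta_i(\boldsymbol a_i)$ is replaced by the requirement that $\theta_i(\boldsymbol a_i)$ fails at $n_i,\dots,n_i+k_i-1$ and holds at $n_i+k_i$. This is a monadic second-order condition on $\boldsymbol k$. We obtain a Büchi automaton for the codes padded with $\emptyset^\omega$. Declare final the states from which $\emptyset^\omega$ is accepted, and delete the transitions labelled $\emptyset$. This is the required finite automaton.

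**From automata to KBs.** Assume that all letters are nonempty and that final states have no outgoing transitions. Use concept names $S$, $A_i$ and $P_i$ for $1\le i\le d$, and $N_q$ for each state $q$. For $\sigma\subseteq\{1,\dots,d\}$, let $P_\sigma$ be the conjunction of all $P_i$ with $i\in\sigma$ and all $\neg P_i$ with $i\notin\sigma$. The ontology consists of
$$S\sqsubseteq\Diamond P_\emptyset\sqcap\bigsqcup_{q\text{ initial}}N_q,\qquad A_i\equiv P_i\sqcap\bigcirc\neg P_i,$$
$$N_q\sqsubseteq\bigsqcup_{q\xrightarrow{\sigma}q'}(P_\sigma\sqcap\bigcirc N_{q'})\quad(q\text{ non-final}),\qquad N_q\sqsubseteq\Box P_\emptyset\quad(q\text{ final}).$$
The ABox contains $S(a)$ and the eventualities $\blacklozenge_{\delta_i}A_i(a)$.

In any interpretation satisfying the ontology and $S(a)$, the concepts $P_i$ at $a$ spell an accepted word followed by $\emptyset^\omega$. If this word is the code of $\boldsymbol k$, then $A_i(a)$ holds exactly at time $k_i$. Conversely, every accepting path gives such an interpretation with one element. Hence $\mathrm{Adm}(\mathcal K)$ is the given set. ∎
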